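# Convergence and Undecidability for Ant Colony System Without a Lower Pheromone Bound

Claude

*Autonomous unpublished manuscript*

Abstract—**We study Ant Colony System when the target $\tau_0$ of its local update is zero, so that trails have no lower bound and decay only when used. Ants leave a fixed start one after another and never repeat a component. For all constant parameter values, the colony almost surely settles on one solution, and only $O(\log t)$ ants in the first $t$ iterations build anything else. When the feasible moves depend only on the current component, we characterize the problems on which this solution is almost surely optimal for every initialization. They include all shortest path problems on acyclic graphs. Under general constraints no effective characterization exists: whether the algorithm finds an optimum of an explicitly listed finite instance with probability 1 is undecidable, and $\Pi^0_2$-complete for rational data. Finally, we determine which continuous monotone local decay rules guarantee convergence on every instance.**

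Keywords: Ant colony optimization, Ant Colony System, local pheromone update, convergence proof, undecidability.

## I. Introduction

Ant colony optimization (ACO) algorithms build solutions by random walks that are biased by pheromone trails. Stützle and Dorigo [13] proved that an optimal solution is found with probability 1 whenever the trails stay between two positive constants. They showed that this covers Ant Colony System (ACS) [3], whose local update moves the trail of each traversed connection towards a constant $\tau_0>0$. The lower bound has a price, since it keeps a positive fraction of the ants away from the best solution forever. Gutjahr [7] removed this defect in related algorithms by decreasing the bound or the evaporation rate according to a schedule. Manthey et al. [12] recently strengthened his results.

The analysis of ACS in [13] notes that a trail outside the best solution decreases only when an ant uses it. An untried connection therefore never fades, and one may ask whether ACS needs a lower bound at all. The variant $\tau_0=0$ was tested by Dorigo and Gambardella [3], who found it inferior on traveling salesman instances. To our knowledge its convergence has not been studied. We call it $\mathrm{ACS}_0$.

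We show that $\mathrm{ACS}_0$ produces its own cooling schedule, and that on acyclic graphs this schedule is slow enough to find shortest paths. When the feasible moves depend on an ant's earlier moves, however, the trails can act as the memory of a computer. The question that [13] answers with "yes" for every instance then becomes undecidable.

Section II defines the problem and the algorithm. Section III contains the convergence proofs and Section IV the undecidability proof. Section V discusses the results and their relation to earlier work. Section VI treats other local update rules, and Section VII concludes.

## II. The problem and the algorithm

We use the framework of [13], with a fixed start and without repeated components. An *instance* consists of the following items.

- A finite set of *components*, including a start $o$. A *connection* is an ordered pair of components.
- A set of *feasible states*. These are sequences of distinct components that begin with $o$, and the set is closed under taking nonempty prefixes. We write $J(x)$ for the set of connections that extend the state $x$ to a feasible state.
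- A set $\mathcal S$ of *solutions*, which are states with $J(x)=\emptyset$. An ant that reaches any other such state is dropped.
- A cost $f:\mathcal S\to\mathbb R$ to be minimized, a deposit function $g:\mathcal S\to(0,\infty)$, and an initial best-so-far solution $\hat s$.

The cost is *additive* if it is a sum of lengths assigned to the connections.

The parameters are $m\ge1$, $\alpha>0$, $q_0\in[0,1)$, $\xi,\rho\in(0,1)$, and a common initial trail $\tau_{init}>0$. The *weight* of a connection $e$ is $w_e=\tau_e^\alpha$. In each iteration, $m$ ants execute the first procedure below, one after another. The second procedure is then executed once.

ANT_SOLUTION_CONSTRUCTION. Set $x=\langle o\rangle$. While $J(x)\neq\emptyset$:

- With probability $q_0$, choose uniformly among the connections of largest weight in $J(x)$. Otherwise choose $e\in J(x)$ with probability proportional to $w_e$.
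- Extend $x$ by the chosen connection $e$, and set $\tau_e\leftarrow(1-\xi)\tau_e$.

OFFLINE_PHEROMONE_UPDATE.

- If a best solution of this iteration is strictly cheaper than $\hat s$, it replaces $\hat s$.
- For all $e\in\hat s$, set $\tau_e\leftarrow(1-\rho)\tau_e+\rho g(\hat s)$.

Each use of a connection multiplies its weight by $\theta=(1-\xi)^\alpha$. We put $\lambda=\ln(1/\theta)$.

Following the terminology of [13], the algorithm *converges in value* if it finds an optimum with probability 1. It *converges in solution* if, in addition, the conditional probability that the next ant builds this optimum tends to 1 almost surely.

## III. Convergence proofs

We first show that $\mathrm{ACS}_0$ always settles. We then identify the possible limits when the constraints have no memory. We use Lévy's form of the Borel–Cantelli lemma [14, Sec. 12.15]: almost surely, infinitely many events of an adapted sequence occur if and only if their conditional probabilities have infinite sum.

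*Proposition 1:* There are constants $c,w_->0$ such that the connections of $\hat s$ have weight at least $w_-$ at every construction step, and the probability $p_e$ of choosing $e\in J(x)$ satisfies

$$p_e\ge(1-q_0)\frac{w_e}{\sum_{e'\in J(x)}w_{e'}}\ge c\,w_e, \tag{1}$$

$$p_e\le p_{e'}\,\frac{w_e}{w_{e'}}\quad\text{if } e'\in J(x)\text{ and } w_{e'}>w_e. \tag{2}$$

In particular, $p_e\le w_e/w_-$ whenever $J(x)$ contains a connection of $\hat s$.

*Proof:* Trails never exceed $\max\{\tau_{init},\max g\}$, which gives (1). At the start of an iteration the trails of $\hat s$ are at least $\tau_*=\min\{\tau_{init},\rho\min g\}$, and each is then used at most $m$ times. Finally, a connection of nonmaximal weight can be chosen only by the proportional rule, which gives (2). ∎

A run *frozen at iteration $t_0$* is one in which $\hat s$ is never replaced after iteration $t_0$. Since $\hat s$ changes finitely often, every run coincides with the frozen run for some $t_0$. It therefore suffices to prove almost sure asymptotic statements for frozen runs, conditionally on the first $t_0$ iterations.

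Let the frozen solution be $s$. An *exit* of $s$ is a connection outside $s$ that belongs to $J(x)$ for a prefix $x$ of $s$. An ant that does not build $s$ is an *explorer*, and it *leaves* $s$ by a unique exit. Each prefix of $s$ is reached with probability bounded away from zero. Proposition 1 thus gives a constant $c'>0$ such that every exit $e$ satisfies

$$c'w_e\le P(\text{the next ant leaves } s\text{ by } e\mid\text{past})\le w_e/w_-. \tag{3}$$

In Theorems 1 and 2, the constants in asymptotic notation may depend on the run.

*Theorem 1:* On every instance, $\hat s$ is eventually equal to some solution $s_\infty$. Almost surely, the conditional probability that an ant of iteration $t$ fails to build $\hat s$ is $O(\ln t/t)$. If $s_\infty$ has $K\ge1$ exits, then almost surely each is used infinitely often, and the number $E(t)$ of ants in the first $t$ iterations that do not build $s_\infty$ satisfies

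$$\frac{\ln t}{\lambda}-O(\ln\ln t)\le E(t)\le K\,\frac{\ln t}{\lambda}+O(\ln\ln t).$$

In particular, convergence in value implies convergence in solution.

*Proof:* Number the ants of a frozen run from the time of freezing, and fix an exit $e$. Let $T_j$ be the $j$th ant that uses $e$. After this ant, $w_e$ is a constant times $\theta^j$. By (3), $T_{j+1}$ is finite and the probability that $T_{j+1}-T_j>j\theta^{-j}$ is exponentially small in $j$. Hence $T_j=O(j\theta^{-j})$ almost surely. After $i$ ants it follows that $w_e=O(\ln i/i)$, and that $e$ has been used at least $\ln i/\lambda-O(\ln\ln i)$ times. This gives the probability bound and the lower bound on $E(t)$.

Now let $T'_j$ be the $j$th ant that leaves $s$ by $e$, if it exists. Afterwards $w_e=O(\theta^j)$. By (3), the probability that $T'_{j+1}-T'_j\le\theta^{-j}/j^2$ is $O(j^{-2})$, so this happens finitely often. Thus at most $\ln i/\lambda+O(\ln\ln i)$ of the first $i$ ants leave by $e$. Summing over the exits completes the proof. ∎

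Call an instance *memoryless* if both $J(x)$ and membership of $x$ in $\mathcal S$ depend only on the last component of $x$. The feasible states are then the paths from $o$ in an acyclic digraph. A *detour* of $s$ is a solution that contains exactly one exit of $s$. We call $s$ *stable* if no detour of $s$ is cheaper than $s$.

*Theorem 2:* On a memoryless instance the following statements hold.

(a) Almost surely, each detour of $s_\infty$ is built $\Theta(\ln t)$ times in the first $t$ iterations, only finitely many ants use two or more exits of $s_\infty$, and $E(t)=K\ln t/\lambda+O(\ln\ln t)$.

(b) $\mathrm{ACS}_0$ converges in solution from every initial solution if and only if every stable solution is optimal.

(c) If the cost is additive, $\mathrm{ACS}_0$ converges in solution to a shortest path.

*Proof:* (a) Consider a run frozen with solution $s$. By Proposition 1, an ant uses two given exits $e,e'$ with probability at most $w_ew_{e'}/w_-^2\le(w_e^2+w_{e'}^2)/w_-^2$. By (3), the expected number of ants that start while $w_e$ has a given value $w$ is at most $1/(c'w)$. Sum over the successive values $w_e,\theta w_e,\theta^2w_e,\dots$. Given any history,

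$$\mathbb E[\text{number of future ants that use two or more exits}]\le C\sum_{\text{exits } e}w_e, \tag{4}$$

where $C$ does not depend on the history. So there are finitely many such ants. The two counts in the proof of Theorem 1 therefore differ by $O(1)$, and $\ln i/\lambda+O(\ln\ln i)$ of the first $i$ ants leave by each exit. This gives $E(t)$, and shows that each exit receives an asymptotic fraction $1/K$ of the explorers.

Next let $u$ be a component outside $s$ that has $r\ge1$ outgoing connections and is almost surely visited infinitely often. Let $W$ be the sum of their weights and $U$ the sum of their reciprocal weights. Let $V_j$ be the value of $WU$ at the $j$th visit.

Under both the greedy and the proportional rule, the chosen connection $e$ has $\mathbb E\,w_e\ge W/r$ and $\mathbb E\,w_e^{-1}\le r/W$. The new value of $WU$ is at most $(W-(1-\theta)w_e)U+W(\theta^{-1}-1)/w_e$. Therefore

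$$\mathbb E[V_{j+1}\mid\text{past}]\le\kappa V_j+C',\qquad \kappa=1-\frac{1-\theta}{r},\quad C'=r(\theta^{-1}-1).$$

Hence $Z_j=\sqrt{V_j}$ has bounded second moments, and $\mathbb E[Z_{j+1}\mid\text{past}]\le\sqrt\kappa Z_j+\sqrt{C'}$. The strong law for martingale differences with bounded variances now gives, almost surely,

$$\limsup_n\frac1n\sum_{j\le n}Z_j\le A:=\frac{\sqrt{C'}}{1-\sqrt\kappa}.$$

Fix a detour. We show by induction along it that a positive fraction of the explorers follow it. This holds at its exit. Suppose that at least $(\delta-o(1))n$ of the first $n$ explorers follow it up to a component $u\notin s$ that is not its end. Only explorers visit $u$, each at most once. So at most $(\delta/2+o(1))n$ of them find $Z_j>2A/\delta$. By (1), each of the others takes the next connection of the detour with probability at least $(1-q_0)(\delta/2A)^2$. The strong law completes the induction step. If the detour rejoins $s$, all but finitely many of these ants then follow $s$ to its end.

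(b) By (a), $s_\infty$ is almost surely stable. Together with Theorem 1, this proves sufficiency.

Conversely, start from a stable solution $s$ and freeze the run at once. With positive probability, each of the first ants uses exactly one exit, and together they use every exit so often that the right side of (4) is below 1. Thus with positive probability no ant ever uses two exits. On that event no cheaper solution is built, so the true run also keeps $s$.

(c) Let $s^*$ be cheaper than $s$. By acyclicity, their common components occur in the same order on both. Cut both paths at these components. Some section of $s^*$ is cheaper than the corresponding section of $s$, and substituting it into $s$ gives a cheaper detour. So every stable solution is optimal. ∎

## IV. Undecidability proof

A *counter machine* has states $1,\dots,Q$ and counters $c_1,\dots,c_d\ge0$. Depending on its state and on which counters are zero, it halts or executes an instruction $(q',\delta)$. The instruction moves to state $q'$ and adds $\delta\in\{-1,0,1\}^d$ to the counters, never decreasing a zero counter. The machine is *mortal* if it halts from every configuration.

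Mortality is $\Pi^0_2$-complete [11] (see also [4]). We recall the reduction that gives hardness. Given $M_0$, build a machine that stores an input and a time limit and repeats the following loop. It clears all its other counters, simulates $M_0$ on the input up to the limit, halts if $M_0$ halts, and otherwise raises the limit. This machine is mortal exactly when $M_0$ halts on all inputs.

*Theorem 3:* From a counter machine $M$ one can compute an explicitly listed instance, with additive cost and no dropped ants, that has the following property. For all parameter values and every $g$, $\mathrm{ACS}_0$ converges in value if and only if $M$ is mortal. Consequently, for any fixed parameters, convergence in value is undecidable, and so is convergence in solution. For rational parameters and rational $f$ and $g$, both problems are $\Pi^0_2$-complete.

We first show that ants compare usage counts with only logarithmic error. We then write a program that tolerates such errors, and finally we have the ants execute it.

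### A. Comparing usage counts

Suppose that all exits of the initial solution $s$ start at $o$, and freeze the run from the beginning. For $e\notin s$ let $N_e$ be the number of uses of $e$ so far. For $e\in s$ put $N_e=0$. Number the explorers $k=1,2,\dots$ and set

$$B_k=(2/\lambda)\ln k.$$

An explorer's *options* are the exits at its first step, and the set $J(x)$ at later steps. Explorer $k$ *blunders* if it chooses $e$ although another option $e'$ has $N_e>N_{e'}+B_k$.

*Proposition 2:* Almost surely there are finitely many blunders. Given any history up to explorer $k_0$, the probability of a later blunder is $O(1/k_0)$.

Moreover, consider a set of connections outside $s$ that are used only when all of them are options. Suppose that their counts differ by at most $\Delta$ after explorer $k_0$, and that no later explorer blunders. Then after explorer $k\ge k_0$ they differ by at most $\max\{\Delta,B_k\}+1$.

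*Proof:* Consider a choice $e$ that would be a blunder because of $e'$. If $e'\notin s$, then (2) gives $p_e/p_{e'}\le k^{-2}$. This ratio is unchanged by conditioning on the ant being an explorer. If $e'\in s$, then $p_e\le w_e/w_-=O(k^{-2})$. The first two claims follow by summation. For the last, $N_e-N_{e'}$ can increase only when it is at most $B_k$. ∎

A small example shows how memory changes the picture. Take the arcs $(o,u)$ and $(u,z)$ of length 0, the arc $(o,z)$ of length 1, and the arcs $(o,a),(o,b),(b,a),(a,u),(u,a)$ of length 2. The feasible states are the simple paths from $o$, the solutions are those ending at $z$, and the initial solution is $\langle o,z\rangle$.

Explorers that leave by $(o,a)$ or $(o,b)$ are forced to use $(u,z)$. Only those that leave by $(o,u)$ can use $(u,a)$. With positive probability, a long initial sequence of explorers takes the three exits in turn and avoids the optimum, and no later explorer blunders. Then $N_{(u,z)}-N_{(u,a)}\ge k/3-O(B_k)$, so completing the optimum $\langle o,u,z\rangle$ would be a blunder. Thus Theorem 2(c) can fail on a five-vertex digraph with a cycle.

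### B. A program that tolerates errors

A *threshold program* has a vector $z$ of integer variables, initially zero, integer linear forms $\ell_1,\dots,\ell_p$, and a table $\Phi$. In each step it receives an *answer* $\sigma_i\in\{+1,-1\}$ for each form. The entry $\Phi(\sigma)$ is either *stop* or an integer vector that is added to $z$. A run may receive any answers. A step is *$\beta$-accurate* if $\sigma_i$ is the sign of $\ell_i(z)$ whenever $|\ell_i(z)|>\beta$.

*Proposition 3:* From $M$ one can compute a threshold program, with a variable $X_0$ whose increments are 0 or 1, such that the following holds for every $b>0$.

(i) Suppose that in some infinite run every sufficiently late step $j$ is $(b\ln j)$-accurate and begins with $X_0\ge100\,b\ln j$. Then $M$ is not mortal.

(ii) Suppose that $M$ is not mortal. Then, for arbitrarily large $j_0$, there is a run of $j_0$ steps that has not stopped and has the following property. As long as it is continued by steps $j$ that are $(b\ln j)$-accurate, it does not stop, and each step $j>j_0$ begins with $X_0\ge700\,b\ln j$.

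*Proof:* **The program.** Put $G=16Q$ and $\Lambda=8QG$. The variables are a step counter $h$, a *clock* $(u,v)$, and two *banks* $X=(X_0,\dots,X_{d+1})$ and $Y=(Y_0,\dots,Y_{d+1})$. A bank proportional to $(1,8^{c_1},\dots,8^{c_d},q)$ represents the configuration $(q,c)$.

For a bank $a$, consider the conditions

$$\mathsf Z_i:\ a_0<2a_i,\ \ a_i<2a_0;\qquad \mathsf P_i:\ a_i>4a_0;\qquad \mathsf S_q:\ (3q-1)a_0<3a_{d+1}<(3q+1)a_0,$$

where $1\le i\le d$ and $1\le q\le Q$. Each inequality is tested through the difference of its two sides. A condition is *affirmed* if the answers say that all its inequalities hold.

To *read* $a$, the program requires that exactly one $\mathsf S_q$ is affirmed, and for each $i$ exactly one of $\mathsf Z_i$ (counter zero) and $\mathsf P_i$ (counter positive). It also requires that $M$ has an instruction $(q',\delta)$ in that situation. If a requirement fails, the program stops. Otherwise the *target* is

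$$T(a)=G\cdot(a_0,\ 8^{\delta_1}a_1,\dots,8^{\delta_d}a_d,\ q'a_0).$$

To *write* the other bank $a'$, the program adds 1 to each $a'_i$ for which $T_i(a)-a'_i$ is answered $+$.

The list of forms contains all those just mentioned, for both banks and all instructions. It also contains $h,u,v$, the four forms $h\pm u\pm v$, and one copy of the zero form for each bank variable. Each step adds 1 to $h$ and applies the first applicable rule.

1. If $h$ is answered $-$, add 4 to $u$, and add 1 to each bank variable whose zero form is answered $+$.
2. If all four forms $h\pm u\pm v$ are answered $+$, stop.
3. Otherwise use the answers for $(u,v)$ as follows.

| Answers | Add to $(u,v)$ | Further action |
|---|---|---|
| $(+,+)$ | $(-1,\Lambda)$ | read $X$, write $Y$ |
| $(-,+)$ | $(-\Lambda,-1)$ | none |
| $(-,-)$ | $(1,-\Lambda)$ | read $Y$, write $X$ |
| $(+,-)$ | $(\Lambda,1)$ | none |

From now on we consider late steps $j$ that are $(b\ln j)$-accurate. Rule 1 does not apply in such steps.

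**The clock.** Suppose that $u>0$, $v\ge0$, $u+v\ge h/2$, and $h$ is large. All variables are $O(h)$, and the next $O(h)$ steps are $\beta$-accurate for some $\beta=O(\ln h)$.

If $v\le3\beta$, then $u$ is large and is answered $+$, so $v$ exceeds $3\beta$ after $O(\beta)$ steps. The answers are then $(+,+)$ until $u\le\beta$. At most $\beta+1$ further steps bring $u$ into $(-\Lambda,0]$, and $v$ stays above $\beta$ during them. Call this passage a *quarter*. It lasts $u+O(\beta)$ steps and increases $v$ by $\Lambda u+O(\beta)$. Its answers are $(+,+)$ except in its first and last $O(\beta)$ steps, and they are never $(-,-)$.

The clock's moves are invariant under rotation by a right angle, so the same description applies in every quadrant. Suppose that $|u|+|v|\ge h/2$ at the start of each quarter. Every quarter after the first begins within distance $\Lambda$ of the axis it is about to leave. If such a quarter begins with $|u|+|v|=A_n$, then it lasts $A_n+O(\ln A_n)$ steps, and

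$$A_{n+1}=\Lambda A_n+O(\ln A_n). \tag{5}$$

Cut the run in the middle of each quarter in the second and fourth quadrants. The resulting *phases* $\nu=0,1,\dots$ alternately read $X$ and $Y$. The bank being read is constant during a phase, and we denote it by $a^{(\nu)}$.

Let $A$ be the value of $A_n$ for the first- or third-quadrant quarter of phase 0. By (5), phase $\nu$ has at least $A(2\Lambda)^\nu/2$ writing steps. Let $\beta_\nu$ be $b$ times the logarithm of the index of its last step. Then

$$\beta_\nu=O(\ln A+\nu),\qquad \beta_{\nu+1}-\beta_\nu=O(1),\qquad\beta_\nu\to\infty.$$

If $\mu_\nu$ is the largest bank entry at the start of phase $\nu$, every possible target entry in that phase is at most $\Lambda\mu_\nu$. Hence

$$\mu_{\nu+1}\le\Lambda\mu_\nu+\beta_\nu+1. \tag{6}$$

**The banks.** Call phase $\nu$ *good* if $a^{(\nu)}_0\ge100\beta_\nu$ and it has at least $\Lambda\mu_\nu$ writing steps. Consider a good phase without a stop, and write $a=a^{(\nu)}$.

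By accuracy, $\mathsf Z_i$ and $\mathsf P_i$ cannot both be affirmed during the phase, even in different steps. Neither can two different conditions $\mathsf S_q$. So all writing steps use the same instruction $(q',\delta)$. The affirmed conditions also imply $a_i\ge a_0/3$ and $T_i(a)\ge2a_i$ for all $i$.

Each written entry is incremented whenever it is more than $\beta_\nu$ below its target, and never when it is more than $\beta_\nu$ above. It therefore ends at least at $T_i(a)-\beta_\nu$, which is at least $a_i$. It ends at most at the larger of its old value and $T_i(a)+\beta_\nu+1$.

If the preceding phase was also good, the old value satisfies $a_i^{(\nu-1)}\le a_i^{(\nu)}\le T_i(a)$. In that case, and also when the written bank starts at zero,

$$|a_i^{(\nu+1)}-T_i(a^{(\nu)})|\le\beta_\nu+1.$$

Put $\varepsilon_\nu=(\beta_\nu+1)/a_0^{(\nu)}$ and $\gamma_i^{(\nu)}=\log_8(a_i^{(\nu)}/a_0^{(\nu)})$ for $1\le i\le d$. We obtain

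$$a_0^{(\nu+1)}\ge8a_0^{(\nu)},\qquad \gamma_i^{(\nu+1)}=\gamma_i^{(\nu)}+\delta_i+O(\varepsilon_\nu),\qquad \frac{a^{(\nu+1)}_{d+1}}{a_0^{(\nu+1)}}=q'+O(\varepsilon_\nu). \tag{7}$$

**Proof of (i).** Since rule 2 never applies, $|u|+|v|\ge h/2$ in all late steps, and the clock analysis holds. By (6), $\mu_\nu=O(\Lambda^\nu)$, so late phases have enough writing steps. Late phases that read $X$ are then good by hypothesis. Each of them leaves $Y_0\ge16X_0-\beta_\nu\ge100\beta_{\nu+1}$, so the following phase is good as well.

Thus (7) holds for all large $\nu$, and $\sum\varepsilon_\nu<\infty$. The state affirmed in a late phase is therefore the state $q'$ of the preceding instruction. Moreover, $\gamma_i^{(\nu)}$ minus the sum of the preceding increments $\delta_i$ converges. Rounding the limit to a nearest integer gives integers $c_i^{(\nu)}$ with

$$c_i^{(\nu+1)}=c_i^{(\nu)}+\delta_i,\qquad |\gamma_i^{(\nu)}-c_i^{(\nu)}|\le\tfrac12+o(1).$$

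If $\mathsf Z_i$ is affirmed, then $|\gamma_i^{(\nu)}|\le\frac13+o(1)$, so $c_i^{(\nu)}=0$. If $\mathsf P_i$ is affirmed, then $\gamma_i^{(\nu)}\ge\frac23-o(1)$, so $c_i^{(\nu)}\ge1$. The late phases therefore describe an infinite computation of $M$.

**Proof of (ii).** Let $M$ run forever from $(q,c)$, and let $F$ be a large integer. Let $\mu_0$ be the largest entry of $F\cdot(1,8^{c_1},\dots,8^{c_d},q)$, and put $j_0=\Lambda\mu_0$. By applying rule 1 in each of the first $j_0$ steps, we can reach

$$X=F\cdot(1,8^{c_1},\dots,8^{c_d},q),\qquad Y=0,\qquad (u,v)=(4j_0,0),\qquad h=j_0.$$

Phase 0 starts here, with $A=4j_0$. By (5), each quarter begins with $|u|+|v|\ge2h$. Within a quarter, $|u|+|v|-h$ decreases only in the $O(\ln h)$ exceptional steps. So rule 2 never applies.

We proceed by induction over the phases. We have $a_0^{(\nu)}\ge8^\nu F$ and $\beta_\nu=O(\ln F+\nu)$, and (6) gives $\mu_\nu\le(2\Lambda)^\nu\mu_0$. Hence phase $\nu$ is good, and the sum of the $\varepsilon_\nu$ so far is $O(\ln F/F)$, uniformly in $\nu$.

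By (7), the numbers $\gamma_i^{(\nu)}$ and $a_{d+1}^{(\nu)}/a_0^{(\nu)}$ are within $O(\ln F/F)$ of the counters and the state of $M$ after $\nu$ instructions. For large $F$, every form used in reading then has absolute value at least $a_0^{(\nu)}/2>\beta_\nu$. The reading therefore returns the true instruction and does not stop, which completes the induction. Throughout phase $\nu$ we have $X_0\ge8^{\nu-1}F\ge700\beta_\nu$. ∎

### C. Ants that execute the program

A *register* consists of three components $R,R^+,R^-$. Its value is

$$\mathrm{val}(R)=N_{(R,R^-)}-N_{(R,R^+)}.$$

An ant *queries* the register by visiting $R$ with both connections feasible. The answer is $\sigma$ if it moves to $R^\sigma$, and this changes the value by $-\sigma$. If $|\mathrm{val}(R)|>B_k$, an answer of the wrong sign is a blunder. An ant *adds* $\sigma=\pm1$ to the register by visiting $R$ with only $(R,R^{-\sigma})$ feasible.

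An ant may visit $R$ only once, so it cannot undo the effect of its own query. We leave that job to other ants.

*Proof of Theorem 3:* **The instance.** Take the program of Proposition 3. Let $L$ be one plus the largest value of $|\ell_i(\Phi(\sigma))|$ over the non-stop entries, and put $H=300(3L+1)$. For each form $\ell_i$, create a register $R_i$ and $L$ *buffer* registers $D_{i,1},\dots,D_{i,L}$. Create also components $\omega,\omega_0,\dots,\omega_H$ and two final components, *win* and *lose*.

The initial solution is $s=\langle o,\omega,\omega_0\rangle$. Every other solution begins with a move from $o$ to a component that names one of the following tasks.

- *Work.* Query $R_1,\dots,R_p$, obtaining $\sigma$. If $\Phi(\sigma)$ is *stop*, move to *win*. Otherwise, for each $i$, add a total of $\sigma_i+\ell_i(\Phi(\sigma))$ to the buffers $D_{i,l}$, in a prescribed way that uses each buffer at most once. If $\Phi(\sigma)$ increments $X_0$, go to $\omega$ and choose among $\omega_1,\dots,\omega_H$. Move to *lose*.
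- *Transfer $(i,l)$*, one task for each buffer. Query $D_{i,l}$, add the answer to $R_i$, and move to *lose*.
- *Probe.* Go to $\omega$ and choose among $\omega_0,\omega_1,\dots,\omega_H$. Move to *lose* from $\omega_0$, and to *win* from the others.

The feasible states are the prefixes of these solutions. Thus all moves other than the stated choices are forced, no component is repeated, and no ant is dropped. The exits of $s$ are the $K=pL+2$ connections to the tasks, and they all start at $o$.

Give $(o,\omega)$ length 1, the connections into *lose* length 2, and all other connections length 0. The optimal solutions are those that end in *win*, and no other solution can replace $s$. We may therefore study the frozen run up to the first win.

**The simulation.** The work explorers define a run of the program. Between explorers, and until the first win,

$$\mathrm{val}(R_i)+\sum_l\mathrm{val}(D_{i,l})=\ell_i(z),\qquad \sum_{l=1}^HN_{(\omega,\omega_l)}=X_0. \tag{8}$$

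Suppose that no explorer after $k_0$ blunders. Let $\Delta$ bound, at time $k_0$, the absolute buffer values, the differences between task counts, and the differences between the counts $N_{(\omega,\omega_l)}$ with $l\ge1$. Consider $k\ge k_0$ with $B_k\ge\Delta$. By Proposition 2, both kinds of difference stay at most $B_k+1$ from $k_0$ to $k$.

We claim that each buffer $D$ has $|\mathrm{val}(D)|\le3(B_k+1)$ at time $k$. Consider the last time in $[k_0,k]$ at which $|\mathrm{val}(D)|\le B_k$. If it is earlier than $k$, the next explorer raises the absolute value to at most $B_k+1$. After that, each transfer from $D$ lowers it by 1, and each work explorer raises it by at most 1. In any part of $[k_0,k]$, work explorers outnumber these transfers by at most $2(B_k+1)$. This proves the claim.

By (8), a work explorer therefore obtains the correct sign of $\ell_i(z)$ whenever $|\ell_i(z)|>(3L+1)(B_k+1)$. Let $j$ be the index of the current or next program step. For large $k$, the balance of the tasks gives $j\ge k/(2K)$, and so

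$$B_k+1\le(3/\lambda)\ln j. \tag{9}$$

Thus step $j$ is $(b\ln j)$-accurate, where $b=3(3L+1)/\lambda$. Note that $H/\lambda=100b$.

**If $M$ is mortal.** Consider the event that no ant wins. On this event, almost surely, there are finitely many blunders, so the program has an infinite run whose late steps are $(b\ln j)$-accurate.

By (8), some connection $(\omega,\omega_l)$ with $l\ge1$ has count at most $X_0/H$. By (1), a probe therefore wins with conditional probability at least a constant times $\theta^{X_0/H}$. Lévy's lemma shows that the sum of $\theta^{X_0/H}$ over all probes is finite. Its terms are nonincreasing, so the $n$th term is $o(1/n)$.

For large $j$, at least $j/2$ probes precede step $j$. Hence $\theta^{X_0/H}\le1/j$ at that step, that is, $X_0\ge(H/\lambda)\ln j=100\,b\ln j$. This contradicts Proposition 3(i). So the event has probability zero.

**If $M$ is not mortal.** Take a run of $j_0$ steps as in Proposition 3(ii), with $j_0$ large. Prescribe the first $k_0=Kj_0$ ants in $j_0$ rounds, each of which performs every task once.

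- The work ant receives the answers of the given run. When it must choose at $\omega$, it takes a least used option.
- Each transfer ant receives the sign of its buffer, or either answer if the buffer is zero.
- The probe ant moves to $\omega_0$.

This history has positive probability, and it allows $\Delta=1$. By Proposition 2, with conditional probability at least $1/2$ no later explorer blunders.

On that event, all later program steps before a first win are $(b\ln j)$-accurate. So no work ant wins, and $X_0\ge700\,b\ln j=(7H/\lambda)\ln j$. By (8) and (9), every $l\ge1$ satisfies

$$N_{(\omega,\omega_l)}\ge X_0/H-(B_k+1)>B_k.$$

Since $(\omega,\omega_0)\in s$, a winning probe would be a blunder. Hence, with positive probability, no optimum is ever found.

**Complexity.** The instance does not depend on the parameters, and we may take $g\equiv1$. This proves $\Pi^0_2$-hardness. For rational data, the probability $P^*(t)$ of finding an optimum within $t$ iterations is a computable algebraic number. Convergence in value says that for every $n$ there is a $t$ with $P^*(t)>1-1/n$, which is a $\Pi^0_2$ statement. By Theorem 1, convergence in solution is the same property. ∎

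## V. Discussion

### A. What do the theorems tell us?

Theorem 1 says that the local update lowers the weight of each exit to at most about $1/t$. On memoryless instances this rate is slow enough for every single deviation to be tried, and too fast for pairs of deviations to recur. With memory, one group of ants can wear out a connection that another group needs. Theorem 3 shows that this interference supports arbitrary computation.

It follows that no sound, effectively axiomatized theory can prove convergence on all the instances where it holds, because these instances do not form a recursively enumerable set. The difficulty lies entirely in the algorithm's dynamics, since the optimum can be read off the input.

The results have limits. We do not bound the time needed to find an optimum, and the rarity of explorers suggests that it can be very large. We have not treated heuristic information, local search, or ants that move simultaneously. The constraints in Theorem 3 are built for the purpose. We do not know whether undecidability persists for the traveling salesman problem, or when the only constraint is that a path be simple.

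### B. Relationship to earlier proofs

With constant parameters, the theorem of [13] gives convergence in value but not in solution. Gutjahr's first theorem [6] gives an optimal limit with probability $1-\epsilon$, for parameters that depend on $\epsilon$. The probability-one results of [7] and [12] use time-dependent parameters. For shortest paths, [12] also proves a polynomial running time, using a lower bound of order $1/\ln t$.

Theorem 2 gives convergence in solution on every acyclic shortest path instance, for all constant parameter values. Only $O(\ln t)$ ants deviate from the limit, whereas a lower bound of order $1/\ln t$ leaves each exit a probability of at least that order in every iteration.

Removing pheromone only where an ant has walked is also the principle of EigenAnt [8], which was analyzed for parallel paths between two nodes. Kious, Mailler and Schapira [10] proved that a different time-homogeneous ant process finds shortest paths in series-parallel graphs.

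We know of no earlier undecidability result for the convergence of an ACO algorithm, but our proof draws on known ideas. Computing with piecewise constant velocities is due to Asarin, Maler and Pnueli [1]. Blondel et al. [2] used mortality to handle arbitrary starting points. Gamarnik [5] simulated counter machines by constrained random walks. Almost sure termination of general probabilistic programs is $\Pi^0_2$-complete [9]. Those models have exact tests. In $\mathrm{ACS}_0$ every comparison can return either answer, every query alters the quantity queried, and there is no reliable control state.

## VI. Local update rules and convergence

A slower local rule restores convergence on all instances, still without a schedule. Replace the local update by $\tau_e\leftarrow\varphi(\tau_e)$, where $\varphi$ is continuous and nondecreasing and $0<\varphi(\tau)<\tau$ for all $\tau>0$. Let $\tau^{(j)}=\varphi^j(\tau_{init})$, which decreases to zero.

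*Theorem 4:* The modified algorithm converges in value on every instance if and only if

$$\sum_j(\tau^{(j)})^d=\infty\quad\text{for every } d>0.$$

In that case it also converges in solution on every instance.

*Proof:* Proposition 1 and (3) remain valid, with $w_-=\varphi^m(\tau_*)^\alpha$. Choose $j_0$ with $\tau^{(j_0)}\le\tau_*$. When ant $i$ starts, all trails are at least $\tau^{(i+j_0)}$. By (1), it builds a given optimum of $n$ connections with conditional probability at least $c^n(\tau^{(i+j_0)})^{\alpha n}$. If all the series diverge, Lévy's lemma shows that an optimum is found. By (3), each of its exits is then used infinitely often, so their weights tend to zero. This gives convergence in solution.

If some series converges, then $\sum_j(\tau^{(j)})^{\alpha d}<\infty$ for an integer $d\ge1$. Take the memoryless instance with $d+1$ successive binary choices. The initial solution has cost 1, the solution opposite to it in every choice has cost 0, and all others have cost 2. An ant builds the optimum with probability $O(\sum_e w_e^{d+1})$, where the sum is over the exits.

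With positive probability, every exit is first used $j_1$ times by ants that use no other exit. Arguing as for (4), the expected number of later ants that build the optimum in the frozen run is $O(\sum_{j\ge j_1}(\tau^{(j)})^{\alpha d})$. This is below 1 for large $j_1$, so convergence in value fails. ∎

For example, $\varphi(\tau)=\tau(1-e^{-1/\tau})$ satisfies the condition. Indeed, the series $\sum_j\ln(\tau^{(j)}/\tau^{(j+1)})$ diverges, and its terms are $O((\tau^{(j)})^d)$ for every $d$.

## VII. Conclusions

We have studied what remains of the convergence of Ant Colony System when its lower pheromone bound is removed. In the model of Section II, the colony always settles, and only logarithmically many ants explore. On memoryless instances it converges to an optimum from every initial solution exactly when each nonoptimal solution has a cheaper detour, as is the case for acyclic shortest path problems. With general constraints, whether it finds an optimum with probability 1 is undecidable. A guarantee for all instances returns if the trails decay slowly enough with use, and Theorem 4 gives the exact condition for continuous monotone rules.
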